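# p-Laplacian Learning on Data Streams via Nonlinear Short-Circuiting

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal label propagation labels each point of a stream using the entire past, while storing only a clique on the $\tau$ most recent points. It relies on the star-mesh transform, which is available because the energy is quadratic. We ask what remains possible for the $p$-Laplacian energy, the usual replacement when labels are scarce. For every $1<p<\infty$ we give a deterministic algorithm that computes each label to within $\varepsilon$. Its synopsis size and update time are $(\tau\log(n\omega)/\varepsilon)^{O(\tau)}$, where $n$ is the stream length and $\omega$ is the range of the similarities. For every $p\ne2$ we prove that exponential dependence on $\tau$ is necessary. In particular, a window of $O(\log n)$ points can force $\Omega(n)$ bits of memory, even for telling a label of $0.01$ from a label of $0.99$.

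## 1. Introduction

Graph-based semi-supervised learning extends a few given labels to a large dataset by minimizing an energy on a similarity graph. The classical energy sums the squared label differences across edges (Zhu et al., 2003). When unlabeled points greatly outnumber labeled ones, its minimizer can become almost constant (Nadler et al., 2009). A well-studied remedy replaces the squares by $p$th powers (El Alaoui et al., 2016; Slepčev & Thorpe, 2019; Flores et al., 2022). The resulting labeling is called the *$p$-harmonic solution*.

Streams are an extreme case of scarce labels. For them, (Wagner et al., 2018) introduced the *temporal vicinity graph*, which joins each point to its $\tau$ unlabeled predecessors and to the labeled examples. Their algorithm TLP evicts old points by star-mesh transforms, so that a clique on $\tau+2$ nodes stands in for the whole history. For $p\neq 2$ no such transform exists, even at a node of degree three (Kalman & Krauthgamer, 2021). But a synopsis need not be a graph, and it need not be exact. Can the past be compressed because the temporal vicinity graph is narrow, or only because the energy is quadratic?

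**Problem Statement.** *Fix $1<p<\infty$. When an unlabeled point arrives, report its $p$-harmonic label in the current temporal vicinity graph to within $\varepsilon$. How much memory does this take?*

**Our Solution.** Narrowness removes the polynomial dependence on $n$, and only the quadratic energy also gives polynomial dependence on $\tau$. The table below omits the cost of storing the window and the labeled points.

| Exponent | Synopsis size | Source |
|---|---|---|
| $p=2$ | $O(\tau^2)$ numbers | (Wagner et al., 2018) |
| every $p$ | $(\tau\log(n\omega)/\varepsilon)^{O(\tau)}$ bits suffice | Theorem 5.1 |
| $p\ne2$, any fixed $\varepsilon<1/2$ | $2^{\Omega(\tau)}$ bits are needed | Theorem 6.1(a) |
| $p\ne2$, small $\varepsilon$ | $(1/\varepsilon)^{\Omega(\tau)}$ bits are needed | Theorem 6.1(b) |

To our knowledge, this is the first algorithm for $p\ne2$ whose memory is sublinear in $n$. For $\varepsilon=1/\tau$, and for a wide range of smaller errors, the bounds match up to the constant in the exponent whenever $\log(n\omega)\le(\tau/\varepsilon)^{O(1)}$.

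**Our Techniques.** We summarize a piece of the stream by a table of the currents that it draws at various terminal voltages. A uniform grid of voltages is unsuitable, since a label can change by $1/n$ per edge, and a grid that fine has $n^{\Omega(\tau)}$ entries. We instead record the *order* of the voltages and round the *gaps* between them multiplicatively. This rounding can be absorbed as a small relative error in Ohm's law on each evicted edge. A stability theorem then shows that such errors move the label by only a logarithmic factor more than their size.

For the lower bound, we build a small graph whose $p$-harmonic solution approximates the median of three voltages. With it, a stream of unlabeled points can implement a random-access memory that later points read.

### 1.1. Related Work

Fast solvers for the $p$-Laplacian (Adil et al., 2019; Livne, 2026) work with the whole graph. Edge sparsification (Cohen & Peng, 2015; Calandriello et al., 2016) reduces the number of edges but keeps every node. Both need memory linear in $n$.

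For minimum cuts, which correspond to $p=1$, terminal values can be taken to be binary. A table of $2^k$ cut values is then an exact summary of a graph with $k$ terminals (Hagerup et al., 1998), and exact summaries need exponential size (Krauthgamer & Rika, 2013). For $1<p<\infty$ the terminal values form a continuum, so this argument does not apply.

The closest work is (Kalman & Krauthgamer, 2021), which rules out an exact local star-to-triangle rule for $p\notin\{1,2,\infty\}$. Our lower bound concerns arbitrary randomized data structures and constant error. Our upper bound shows that approximate elimination of nodes is possible nonetheless.

Several ingredients are borrowed. The median gadget is a finite, undirected form of a phenomenon from (Kaufman et al., 2003): on directed trees, a union of null sets of a nonlinear harmonic measure need not be null. Geometrically scaled conductances were used to make a resistor network act in a feed-forward manner in (Scellier & Mishra, 2023). The merging schedule is that of (Bentley & Saxe, 1980). We also use the Lipschitz extension of (McShane, 1934), and exponential test functions as in elliptic regularity theory (Gilbarg & Trudinger, 1983).

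## 2. Preliminaries

**Notation.** The exponent $p\in(1,\infty)$ is fixed. The constants $c,C$ and those in asymptotic notation may depend on it. Graphs are undirected, with positive weights $w_e$ and possibly with parallel edges. We orient each edge $e=(u,v)$ arbitrarily and write $\nabla g(e)=g(u)-g(v)$. Vectors indexed by a subset of the nodes are extended by zero when added.

Let $\varphi(s)=|s|^{p-1}\operatorname{sign}(s)$. We use the standard inequalities
$$c\,(|s|+|t|)^{p-2}\le\frac{\varphi(s)-\varphi(t)}{s-t}\le C\,(|s|+|t|)^{p-2}\qquad(s\ne t).\tag{1}$$

**The $p$-Harmonic Solution.** Suppose values are prescribed on a set of boundary nodes, to which every node is connected. The $p$-harmonic solution is the unique extension $f$ that minimizes $\sum_e w_e|\nabla f(e)|^p$. In learning, the labeled points of each class are merged, so the boundary consists of two nodes $v_0^*,v_1^*$ with values $0,1$.

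**The Temporal Vicinity Graph.** Points come from a domain of size $\chi$, with a similarity measure Sim that takes values in $[1,\omega]$. In the graph $\mathcal G_\tau^{(t)}$ on $x_1,\dots,x_t$, each point is joined to the $\tau$ latest unlabeled points before it and to all labeled points before it. The weights are given by Sim (Wagner et al., 2018). We drop edges between labeled points. We write $X_t$ for the last $\tau$ unlabeled points at time $t$ (fewer at the start), and $n_l$ for the number of labeled points.

### 2.1. Nonlinear Electric Networks

An edge with voltage drop $A_e$ carries the current $w_e\varphi(A_e)$. For a vector $A$ of drops, let $\mathrm{out}_A(v)$ be the net current leaving $v$. Every function $g$ on the nodes satisfies
$$\sum_v g(v)\,\mathrm{out}_A(v)=\sum_e w_e\,\varphi(A_e)\,\nabla g(e).\tag{2}$$
The $p$-harmonic solution is characterized by $\mathrm{out}_{\nabla f}=0$ off the boundary.

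**Comparison Principle.** If $\mathrm{out}_{\nabla g}\ge0$ off the boundary and $f\le g$ on it, then $f\le g$ everywhere. Otherwise the sum of $\mathrm{out}_{\nabla f}-\mathrm{out}_{\nabla g}$ over $\{f>g\}$ would be positive, since every edge leaving that set contributes positively. In particular, all labels lie in $[0,1]$.

## 3. The Streaming Algorithm

The algorithm has two accuracy parameters $\alpha,\sigma\in(0,1)$, which are set in Section 5.

**Blocks.** The block $(s,t]$ consists of the edges created by $x_{s+1},\dots,x_t$. Its nodes are $v_0^*,v_1^*$, the window $X_s$, and its own unlabeled points. Its *terminals* are $\{v_0^*,v_1^*\}\cup X_s\cup X_t$. A node shared by two consecutive blocks is a terminal of both. Every terminal of their union is a terminal of one of them.

**Settings.** A *setting* of a terminal set $T$ is a vector $y\in[0,1]^T$ with $y(v_0^*)=0$ and $y(v_1^*)=1$. For two settings, define
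$$\operatorname{dist}(y',y)=\max_{u,v\in T}\frac{|\nabla y(u,v)-\nabla y'(u,v)|}{\alpha\,(|\nabla y'(u,v)|+\sigma)} .$$
We say that $y'$ is *near* $y$ if $\operatorname{dist}(y',y)\le1$.

Let $k=|T|$, and let $\Gamma$ be the set of numbers $\frac{\alpha\sigma}{4k}(1+\alpha/3)^i\le2$ with $i=0,1,\dots$. The net $\mathcal N(T)$ consists of all settings obtained by ordering $T$ from $v_0^*$ to $v_1^*$, choosing the $k-1$ consecutive gaps from $\Gamma$, and rescaling the gaps to sum to $1$.

**Claim 3.1.** *We have $|\mathcal N(T)|\le k!\,|\Gamma|^k$. Every setting $y$ has some $y'\in\mathcal N(T)$ with $\operatorname{dist}(y',y)<1/3$.*

**Tables.** A *table* $H$ assigns a vector $H(y)\in\mathbb R^T$ to each $y\in\mathcal N(T)$. The entry estimates the currents that leave the terminals when they are held at the voltages $y$. The following procedure takes the place of the star-mesh transform.

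> **Procedure Merge**$(H_1,H_2,T)$
>
> The tables $H_i$ have terminal sets $T_i$. The nodes to eliminate are $M=(T_1\cup T_2)\setminus T$.
>
> 1. For each $z\in\mathcal N(T_1\cup T_2)$, let $C_i(z)$ be the convex hull of $\{H_i(y'): y'\text{ is near }z|_{T_i}\}$. By linear programming, find $j_z\in C_1(z)+C_2(z)$ that minimizes the *imbalance* $\|j_z|_M\|_1$.
> 2. For each $y\in\mathcal N(T)$, select a $z$ of least imbalance among those with $z|_T$ near $y$. Set $H(y)=j_z|_T$, rounded to multiples of $\sigma/|T|$.
> 3. Return $H$.

> **Algorithm $p$-TLP**
>
> **Initialization.** Create an empty stack of tables. The labeled points and the current window are stored explicitly.
>
> **On receiving a point $x_t$**
> 1. Push the table of the block $(t-1,t]$. Its entries are $H(y)=\mathrm{out}_{\nabla y}$, rounded as above.
> 2. While the top two blocks have equal length, replace their tables by the merged table of their union.
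>
> **If $x_t$ is unlabeled**
>
> 3. Merge copies of the stacked tables, from oldest to newest, into a table for $(0,t]$.
> 4. Merge it with the zero table of the empty graph on $\{v_0^*,v_1^*\}$, using $T=\{v_0^*,v_1^*\}$. Return $z(x_t)$ for the one $z$ that is selected.

## 4. Compression by Nonlinear Short-Circuiting

The main difficulty is to say in what sense a table is correct. Along the stream we round about $n$ times, so a fixed additive loss per rounding is unaffordable. Our invariant says that each entry could have been produced by the original graph, if its edges obeyed Ohm's law only approximately.

**Definition 4.1.** *Let $\mathcal G=(V,E,w)$ have terminals $T$. A setting $y$ and a vector $j\in\mathbb R^T$ form a $(\delta,\gamma)$-feasible pair if there are finitely supported random vectors $U\in[0,1]^V$ and $A\in[-1,1]^E$, called a witness, such that:*

- *(F1) $U=y$ on $T$.*
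- *(F2) $|\nabla U(e)-A_e|\le\delta(|A_e|+\sigma)$ for every edge $e$.*
- *(F3) For all functions $\zeta_v:[0,1]\to[-1,1]$,*
$$\Big|\,\mathbb E\sum_{v\in V}\zeta_v(U(v))\,\big(\mathrm{out}_A(v)-j(v)\big)\Big|\le\gamma .$$

*A table $H$ is $(\delta,\gamma)$-valid if all pairs $(y,H(y))$ are $(\delta,\gamma)$-feasible.*

The randomness appears only in the analysis, where it makes feasibility closed under convex combinations. Condition (F3) says that Kirchhoff's law nearly holds at each non-terminal, on average, given the voltage of that node.

Let $W\ge1$ bound the total edge weight, and put $\gamma_0=2W\sigma^{p-1}+\sigma$.

**Proposition 4.2.** *Let $\mathcal G_1,\mathcal G_2$ be edge-disjoint graphs whose common nodes are terminals of both. Suppose their tables are $(\delta,\gamma)$-valid, with $\delta+4\alpha\le1/2$ and $\gamma\ge\gamma_0$. Then Merge returns a $(\delta+4\alpha,5\gamma)$-valid table for their union. Moreover, for each selected $z$, the pair $(z|_T,j_z|_T)$ has a $(\delta+4\alpha,5\gamma)$-witness with $U=z$ on $T_1\cup T_2$.*

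The two values of $\delta$ do not add up, because they concern different edges. The defect $\gamma$ grows geometrically, but it is cheap to reduce, since $|\Gamma|$ depends only logarithmically on $1/\sigma$. Our main technical result is that a witness determines the label.

**Theorem 4.3.** *There are constants $C_0\ge1$ and $0<c_0\le1/2$ with the following property. Let $0<\varepsilon<1/2$, and set*
$$\lambda=C_0\,\varepsilon^{-1}\ln(2W/\varepsilon),\qquad\delta_0=c_0/\lambda .$$
*Let $\mathcal G$ have terminals $\{v_0^*,v_1^*\}$ and $p$-harmonic solution $f$. Let $x$ be joined to a terminal by an edge of weight at least $1$. If $(U,A)$ is a $(\delta_0,\gamma)$-witness in which $U(x)$ is deterministic, and*
$$\lambda e^{\lambda}(W\sigma+\gamma)\le\delta_0,\tag{3}$$
*then $|U(x)-f(x)|\le\varepsilon$.*

Claim 3.1, Proposition 4.2 and Theorem 4.3 are proved in Appendix A.

## 5. p-TLP Analysis

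We assume that $p$ is computable, that $\omega$ and a bound $n\ge2$ on the stream length are given, and that Sim is available as an oracle. Take $W=n^2\omega$ and $D=\lceil2\log_2n\rceil+1$, and take $\lambda,\delta_0$ from Theorem 4.3. Let $\alpha$ be the largest power of two with $4D\alpha\le\delta_0$. Let $\sigma$ be the largest power of two for which (3) holds with $\gamma=5^D\gamma_0$.

**Theorem 5.1.** *Let $1<p<\infty$ and $0<\varepsilon<1/2$, and put $L=\tau\log_2(n\omega)/\varepsilon$. At every timestep $t\le n$, Algorithm $p$-TLP satisfies:*

1. *If $x_t$ is unlabeled and some labeled point has arrived, the output is within $\varepsilon$ of the $p$-harmonic solution for $x_t$ on $\mathcal G_\tau^{(t)}$.*
2. *The step takes $L^{O(\tau)}+O(n_l)$ operations.*
3. *The memory used is $L^{O(\tau)}+O((n_l+\tau)\log\chi)$ bits.*

The proof is in Appendix B. For a fixed window and a fixed error, the synopsis is polylogarithmic in $n\omega$. If $\varepsilon$ is fixed and $\log\omega$ is polylogarithmic in $n$, the synopsis has size $n^{o(1)}$ for every $\tau=o(\log n/\log\log n)$.

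## 6. Lower Bounds

At a slightly larger window, no sublinear synopsis exists. The next theorem applies to randomized one-pass algorithms that know Sim in advance and need only label the last point, with success probability $2/3$. The hard streams have two labeled points, both at the start.

**Theorem 6.1.** *Let $p\ne2$.*

*(a) Fix $0<\varepsilon<1/2$. For every sufficiently large $\tau$ there is a similarity measure and a length $n=2^{\Theta(\tau)}$, with $\chi=O(n)$ and $\log\omega=O(\log n\log\log n)$, for which distinguishing $f(x_n)\le\varepsilon$ from $f(x_n)\ge1-\varepsilon$ requires $\Omega(n)$ bits.*

*(b) For every sufficiently large $\tau$ and every $\varepsilon\in[2^{-\tau^{1/4}},1/16]$, there is a similarity measure and a length $n$, with $\log(n\omega\chi)\le(\tau/\varepsilon)^{O(1)}$, for which computing $f(x_n)$ to within $\varepsilon$ requires $(1/\varepsilon)^{\Omega(\tau)}$ bits.*

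When $\varepsilon\le1/\tau$ in part (b), Theorem 5.1 uses $(1/\varepsilon)^{O(\tau)}$ bits. The optimal memory in that range is therefore $(1/\varepsilon)^{\Theta(\tau)}$.

The assumption $p\neq2$ enters through the following lemma.

**Lemma 6.2.** *Let $p\ne2$ and $0<\eta<1/2$. There is a graph with three input nodes and $O(\log^3(1/\eta))$ other nodes, one of which is the output. Its weights are at least $1$ and sum to $\eta^{-O(1)}$. For all input values in $[0,1]$, the $p$-harmonic value at the output is within $\eta$ of their median.*

Fixing one input of a median to $0$ or $1$ gives a minimum or a maximum. We can therefore lay out a multiplexer along the stream, with its data in the past and its address wires running into the future. Appendix C gives the proofs.

**Remark 6.3.** Both bounds hold for the Gaussian similarity $\exp(-\|x-x'\|^2)$ on a finite subset of $\mathbb R^{O(\tau^2)}$, with $\log\omega$ larger by a factor $O(\tau)$. See Appendix C.5.

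**Remark 6.4.** The contrast with $p=2$ holds in bits as well. By the matrix-forest theorem, a harmonic label is a ratio of polynomials with nonnegative coefficients, of degree at most $\tau$ in the weights of TLP's clique. Rounding those weights to relative precision $\varepsilon/(8n\tau)$ at every step thus changes each label by at most $\varepsilon$. In floating point this takes $O(\tau^2\log(n\omega/\varepsilon))$ bits.

## 7. Conclusion and Future Work

For every $1<p<\infty$, the history of a temporal vicinity graph with a fixed window can be compressed to polylogarithmic size. The synopsis can be polynomial in the window exactly when $p=2$. These results are theoretical, and we have not evaluated the algorithm experimentally.

For constant $\varepsilon$, a gap remains between $2^{\Omega(\tau)}$ and $(\tau\log(n\omega))^{O(\tau)}$. Our constants also depend on $p$, so the upper bound does not cover the limit $p=\infty$. Finally, the hard streams are carefully engineered, and it would be useful to find conditions on real streams under which most of the table can be discarded.

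## A. Proofs for Sections 3 and 4

### A.1. Proof of Claim 3.1

The size bound is immediate. Given $y$, sort the terminals by value, round each gap up to an element of $\Gamma$, and rescale to obtain $y'$.

Put $a=\alpha/3$ and $b=\alpha\sigma/4$. A difference $g\ge0$ between two terminals becomes some $g'\in[g,(1+a)g+b]$ after rounding. After rescaling it becomes $\hat g=g'/S\le1$, where $1\le S\le1+a+b$. Hence
$$g\le S\hat g\le\hat g+a\hat g+b,\qquad g\ge\frac{\hat g-b}{1+a}\ge\hat g-a\hat g-b.$$
So $|g-\hat g|<\alpha(\hat g+\sigma)/3$. ∎

### A.2. Operations on Feasible Pairs

**Lemma A.1.** *Let $\delta\le1$.*

1. *(Moving.) If $(y',j)$ is $(\delta,\gamma)$-feasible and $y'$ is near $y$, then $(y,j)$ is $(\delta+2\alpha,\gamma)$-feasible.*
2. *(Mixing.) For fixed $y$, the vectors $j$ with $(y,j)$ $(\delta,\gamma)$-feasible form a convex set.*
3. *(Gluing.) For graphs as in Proposition 4.2, if each $(z|_{T_i},j_i)$ is $(\delta,\gamma)$-feasible, then $(z,j_1+j_2)$ is $(\delta,2\gamma)$-feasible for the union with terminals $T_1\cup T_2$.*
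4. *(Forgetting.) Let $\{v_0^*,v_1^*\}\subseteq T'\subseteq T$ and $j'\in\mathbb R^{T'}$. A $(\delta,\gamma)$-witness for $(y,j)$ is a $(\delta,\gamma+\|j-j'\|_1)$-witness for $(y|_{T'},j')$.*

*Proof.* For part 2, take a mixture of the witnesses. For part 3, take the two witnesses independently. They agree on the common nodes by (F1), and the expressions in (F3) add. Part 4 is immediate from (F3).

For part 1, let $(U',A)$ be a witness. For $v\in T$ put $s_v=y(v)-y'(v)$. Nearness says that $|s_u-s_v|\le\alpha|y'(u)-y'(v)|+\alpha\sigma$. Define
$$h(t)=t+\min_{v\in T}\big(s_v+\alpha|t-y'(v)|\big).$$
The function $h(t)-t$ is $\alpha$-Lipschitz, so $h$ is increasing. Also $y(v)-\alpha\sigma\le h(y'(v))\le y(v)$ for every $v\in T$. Applying this to $v_0^*$ and $v_1^*$ shows that $h$ maps $[0,1]$ into $[-\alpha\sigma,1]$.

Set $U=y$ on $T$, and $U(v)=\max\{h(U'(v)),0\}$ elsewhere. Then $U(v)-h(U'(v))\in[0,\alpha\sigma]$ at every node. Therefore, on every edge,
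$$|\nabla U-\nabla U'|\le\alpha(|\nabla U'|+\sigma)\le\alpha(1+\delta)(|A|+\sigma).$$
This gives (F2) for $(U,A)$. Each $U(v)$ is a deterministic function of $U'(v)$, so (F3) is inherited. ∎

### A.3. Proof of Proposition 4.2

Fix $y\in\mathcal N(T)$. We first show that some admissible $z$ has small imbalance.

For $u\in[0,1]^M$, let $z_u$ be the setting that equals $y$ on $T$ and $u$ on $M$. For $i=1,2$, average the entries $H_i(y')$ with weights proportional to $\big(1/3-\operatorname{dist}(y',z_u|_{T_i})\big)_+$. Let $J(u)$ be the sum of the two averages. By Claim 3.1, $J$ is well defined and continuous. By moving, mixing and gluing, $(z_u,J(u))$ is $(\delta+2\alpha,2\gamma)$-feasible.

Consider the map that sends $u$ to $u-J(u)|_M$, clipped coordinatewise to $[0,1]$. By Brouwer's theorem it has a fixed point. Write $z^*$ and $J^*$ for the corresponding setting and vector. For $v\in M$, if $J^*(v)>0$ then $z^*(v)=0$, and if $J^*(v)<0$ then $z^*(v)=1$.

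Let $(U,A)$ be a witness for $(z^*,J^*)$. If $U(v)=0$, then every edge oriented away from $v$ has $\nabla U\le0$. Since $\delta+2\alpha\le1/2$, (F2) forces its drop to be at most $\sigma$. Hence $\mathrm{out}_A(v)\le\deg(v)\sigma^{p-1}$, where $\deg$ is the weighted degree. Symmetrically, $\mathrm{out}_A(v)\ge-\deg(v)\sigma^{p-1}$ if $U(v)=1$. Apply (F3) with $\zeta_v=\operatorname{sign}J^*(v)$ on $M$ and $\zeta_v=0$ elsewhere. This gives
$$\|J^*|_M\|_1\le2\gamma+2W\sigma^{p-1}.\tag{4}$$

Choose $z\in\mathcal N(T_1\cup T_2)$ with $\operatorname{dist}(z,z^*)<1/3$. Then $z|_T$ is near $y$. Let $y'\in\mathcal N(T_i)$ have positive weight in $J^*$. For each pair of nodes of $T_i$, the quantity $\Delta=|\nabla z-\nabla y'|$ satisfies
$$\Delta\le\tfrac\alpha3(|\nabla y'|+\sigma)+\tfrac\alpha3(|\nabla z|+\sigma)\le\tfrac{2\alpha}3(|\nabla y'|+\sigma)+\tfrac13\Delta .$$
Thus $y'$ is near $z|_{T_i}$, and so $J^*\in C_1(z)+C_2(z)$. It follows that the imbalance selected for $y$ is at most the right side of (4).

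Now let $z$ be the selected setting. By moving, mixing and gluing, $(z,j_z)$ is $(\delta+2\alpha,2\gamma)$-feasible. Forgetting $M$, with or without rounding, raises the defect to at most $4\gamma+\gamma_0\le5\gamma$ and leaves the witness unchanged. This proves the last assertion. Moving from $z|_T$ to $y$ proves validity. ∎

### A.4. Proof of Theorem 4.3

Write $\delta=\delta_0$. The constants $C$ below do not depend on $c_0$ or $C_0$. On each edge put $a=\nabla f$, $b=\nabla U$ and $m=|a|+|A|\le2$, so that $|b-A|\le\delta m+\sigma$. For a random quantity $Y$ on the edges, write $\langle Y\rangle=\mathbb E\sum_ew_eY_e$. A bar denotes the average over the two endpoints of an edge.

We use the test function
$$\zeta(v)=\big(e^{\lambda(U(v)-f(v))}-1\big)_+ .$$
For each $v$ it is a function of $U(v)$. It lies in $[0,e^\lambda]$ and vanishes at both terminals. On each edge $\nabla\zeta=\theta\,(b-a)$, where
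$$0\le\theta\le\min\{\lambda(1+2\bar\zeta),\ \lambda e^\lambda\}.$$
Define the following sums, in which terms with $m=0$ count as zero:
$$P=\langle\theta m^p\rangle,\quad Q=\langle\theta m^{p-2}(A-a)^2\rangle,\quad R=\langle\theta m^{p-1}|A-a|\rangle,\quad Z=\langle\bar\zeta m^p\rangle.$$
By (3), each of $e^\lambda\gamma$, $\langle\theta\sigma\rangle$ and $\langle\bar\zeta\sigma\rangle$ is at most $\delta$.

*Step 1: bounding $R$.* By (2) and (F3), $|\langle\varphi(A)\nabla\zeta\rangle|\le\delta$. Since $f$ is $p$-harmonic, $\langle\varphi(a)\nabla\zeta\rangle=0$. Subtracting,
$$\big\langle\theta\,(\varphi(A)-\varphi(a))\,(b-a)\big\rangle\le\delta .$$
Split $b-a=(A-a)+(b-A)$ and apply (1). This yields
$$cQ\le\delta+\big\langle\theta\,|\varphi(A)-\varphi(a)|\,(\delta m+\sigma)\big\rangle\le C\delta(R+1).$$
By Cauchy–Schwarz, $R^2\le PQ\le C\delta P(R+1)$. Hence
$$R\le1+C\delta P.\tag{5}$$

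*Step 2: bounding $Z$.* In the same way, $|\langle\varphi(A)\nabla(\zeta U)\rangle|\le\delta$ and $\langle\varphi(a)\nabla(\zeta f)\rangle=0$. The product rule gives $\nabla(\zeta U)=\bar\zeta b+\bar U\nabla\zeta$ and $\nabla(\zeta f)=\bar\zeta a+\bar f\nabla\zeta$. Since $\bar U,\bar f\in[0,1]$,
$$\big\langle\bar\zeta\,(\varphi(A)b+|a|^p)\big\rangle\le\delta+2\big\langle\theta m^{p-1}|b-a|\big\rangle\le C(R+\delta P+1).$$
By (F2), $\varphi(A)b\ge|A|^p/2-\sigma$. Together with (5), this gives
$$Z\le C(\delta P+1).\tag{6}$$

*Step 3: closing the estimate.* The bound on $\theta$ gives $P\le\lambda(2^pW+2Z)$. Substitute this into (6) and recall that $\delta\lambda=c_0$. If $c_0$ is small enough, the term in $Z$ on the right can be absorbed, and $Z\le CW$.

*Step 4: the value at $x$.* Suppose $U(x)-f(x)>\varepsilon$, and consider the given edge from $x$ to a terminal. On this edge $\bar\zeta\ge(e^{\lambda\varepsilon}-1)/2$ and $\varepsilon<|b-a|\le2m+\sigma$. Since $\sigma\le\delta\le\varepsilon/2$, we get $m\ge\varepsilon/4$. Therefore
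$$\tfrac12\big((2W/\varepsilon)^{C_0}-1\big)(\varepsilon/4)^p\le Z\le CW,$$
which is false if $C_0$ is large enough.

For the opposite inequality, use $f-U$ in the exponent of $\zeta$. Only the sign of $\nabla\zeta$ changes, and all the estimates remain valid. ∎

## B. Proof of Theorem 5.1

All nodes of the block $(t-1,t]$ are terminals. The witness $U=y$, $A=\nabla y$ shows that its table is $(0,\gamma_0)$-valid.

The stack holds at most $\log_2n+1$ tables, each built by merges nested to depth at most $\log_2n$. Including steps 3 and 4, the depth is at most $D$. By Proposition 4.2 and induction, the last merge yields a $(4D\alpha,5^D\gamma_0)$-witness on $\mathcal G_\tau^{(t)}$, with terminals $\{v_0^*,v_1^*\}$ and with $U(x_t)=z(x_t)$. The point $x_t$ is joined to a labeled node with weight at least $1$. Theorem 4.3 now gives part 1.

Both $W$ and $5^D$ are $e^{O(\lambda)}$, so $\log(1/\sigma)=O(\lambda)$. Also $1/\alpha=O(\lambda^2)$ and $\lambda=L^{O(1)}$. Every net used has at most $3\tau+2$ terminals. By Claim 3.1 it has $L^{O(\tau)}$ points, and these are rational vectors of $L^{O(1)}$ bits.

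By (F3), each table entry has $\ell_1$ norm at most $2W+1$, so it also takes $L^{O(1)}$ bits. A merge therefore solves $L^{O(\tau)}$ linear programs of size $L^{O(\tau)}$, and each step performs $O(\log n)$ merges. The remaining costs are those of storing the window and the labeled points, and of comparing them with $x_t$. ∎

## C. Proofs for Section 6

### C.1. Proof of Lemma 6.2

The vectors $a=\pm(1,1,-2^{1/(p-1)})$ satisfy $\sum_i\varphi(a_i)=0$. Since $p\ne2$, one of them has $\sum_ia_i>0$. Decrease its entries slightly, so that $\sum_i\varphi(a_i)<0<\sum_ia_i$. For a small fixed $s>0$, the numbers $\rho_i=e^{sa_i}$ then satisfy
$$\kappa:=\sum_i\varphi(1-\rho_i)>0,\qquad\mu:=(\rho_1\rho_2\rho_3)^{1/3}>1.$$
For $p=2$ this would contradict the inequality of arithmetic and geometric means.

Choose $\Lambda\ge1$ with $\Lambda\min\{\kappa,\varphi(1/2)\}\ge\sum_i|\varphi(1-1/\rho_i)|$. Let $\ell=\lceil\log_\mu(2/\eta)\rceil$.

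The non-input nodes are the vectors $u\in\mathbb Z_{\ge0}^3$ with $|u|=u_1+u_2+u_3\le\ell$. The output is the origin. For $r=1,2,3$, define $g_r(u)=\prod_i\rho_{i+r}^{u_i}$, with indices taken modulo $3$. Then $g_1g_2g_3=\mu^{3|u|}$. The edges are as follows.

- If $|u|<\ell$, join $u$ to each $u+e_i$ with weight $\Lambda^{|u|}$.
- If $|u|=\ell$, choose $r$ with $g_r(u)\ge\mu^\ell$, and join $u$ to input $r$ with weight $\Lambda^\ell$.

The bounds on size and weight are clear.

Hold input $r$ at $1$ and the other inputs at $0$. Split the inputs into a separate boundary node for each incident edge, which does not change the solution. Extend $g_r$ by giving the boundary neighbor of $u$ the value $g_r(u)/2$. At every non-input node,
$$\frac{\mathrm{out}_{\nabla g_r}(u)}{\Lambda^{|u|}g_r(u)^{p-1}}\ge\min\{\kappa,\varphi(1/2)\}-\frac1\Lambda\sum_i|\varphi(1-1/\rho_i)|\ge0 .$$
The function $2\mu^{-\ell}g_r$ dominates the boundary values. By comparison, the output is at most $2\mu^{-\ell}\le\eta$.

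A general input $y\in[0,1]^3$ is at most $\operatorname{med}(y)\mathbf 1+e_r$, where $r$ is a largest coordinate. By comparison and invariance under adding constants, its output is at most $\operatorname{med}(y)+\eta$. Applying this to $\mathbf 1-y$ gives the lower bound. ∎

### C.2. Light Edges Have Little Effect

**Lemma C.1.** *Let $f$ be a $p$-harmonic solution on $\mathcal G$ with values in $[0,1]$. Let $\mathcal G'$ be a subgraph whose nodes are partitioned as $I\cup\partial$, where each node of $I$ is unlabeled and is connected to $\partial$ in $\mathcal G'$. Let $g$ be the $p$-harmonic extension of $f|_\partial$ in $\mathcal G'$. Suppose the edges outside $\mathcal G'$ that touch $I$ have total weight at most $\xi$. Then every edge $e$ of $\mathcal G'$ satisfies*
$$|\nabla(f-g)(e)|\le\psi(\xi/w_e),\qquad\text{where }\psi(t)=Ct^{\min\{1,\,1/(p-1)\}}.$$

*Proof.* Let $d=f-g$, and let $e$ join $u$ and $v$ with $d(u)>d(v)$. Either $d(u)>0$ or $d(v)<0$. By symmetry, assume the first. Then $S=\{d\ge d(u)\}$ is contained in $I$.

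The net current of $g$ out of $S$ is zero. The net current of $f$ out of $S$ through edges of $\mathcal G'$ is at most $\xi$. Each edge of $\mathcal G'$ that leaves $S$ contributes positively to the difference of these currents, and $e$ is such an edge. Thus $w_e|\varphi(\nabla f(e))-\varphi(\nabla g(e))|\le\xi$. The claim follows from (1). ∎

### C.3. Laying Out a Formula Along a Stream

Fix an integer $K\ge1$ and let $Y=\{0,1/K,\dots,1\}$. We consider formulas, that is, rooted trees of gates. Each leaf is $0$, $1$, a *data bit*, or one of $k$ *address variables* with values in $Y$. There are three kinds of gates.

- A *median* of three inputs is realized by Lemma 6.2.
- A *midpoint* of two inputs is realized exactly by one node with two unit edges.
- A *constant* $a\in Y$ is realized exactly by one node joined to $v_1^*$ and $v_0^*$ with weights $(Ka)^{p-1}$ and $(K-Ka)^{p-1}$. An edge of weight zero is omitted. Such a gate has height $1$.

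A formula has *width* $b$ if its gates can be listed, children before parents, so that every prefix contains at most $b$ gates whose parent lies outside the prefix.

**Lemma C.2.** *Let $p\ne2$ and $0<\varepsilon<1/2$. Let $\Phi$ have height $H$ and width $b$, and put $B=k+b+C\log^3(2H/\varepsilon)$. For every $\tau\ge6B$ there is a similarity measure, and for each input of $\Phi$ a stream of a fixed length*
$$n=O\Big(B+\sum_{\text{gates }g}\log^3\big(2\,\mathrm{height}(g)/\varepsilon\big)\Big),$$
*such that $|f(x_n)-\Phi|\le\varepsilon$. The last $k+1$ points depend only on the address, and the earlier points depend only on the data. Moreover, $\chi=O(nK)$ and $\log\omega=O(\log n+H\log(2HK/\varepsilon))$.*

*Proof.* Let $\eta_i=\varepsilon/(8i^2)$. Realize each gate of height $i$ by a gadget with error at most $\eta_i$. Every gadget has at most $B$ nodes. Its weights are at least $1$ and sum to at most $W_0=(2HK/\varepsilon)^{O(1)}$.

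*Layout.* Cut the list of gadgets into consecutive groups of between $B$ and $2B$ nodes, of which the last may be smaller. The stream begins with $v_0^*,v_1^*$ and continues with one *round* per group. A round contains:

- the nodes of its group;
- one wire node for each address variable;
- one wire node for each gate of an earlier group whose parent is in this group or a later one.

The wire of a gate is the path that starts at its output and passes through its wire nodes. The end of this path is the corresponding input of the parent. The wire of an address variable is the path through its wire nodes, and a gate reads that variable from the node in its own round. A leaf $0$ or $1$, or a data bit, is read from the labeled node with that value.

A final round ends each address wire at a *source*, which is a constant gadget for the value of that variable. The last point $x_n$ ends the wire of the root.

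Each round has at most $3B$ nodes, which gives the bound on $n$. Every constructed edge between unlabeled nodes lies within two consecutive rounds, so it is present in $\mathcal G_\tau^{(n)}$.

*Weights.* Multiply the weights of each gadget of height $i$ by $s_i=n^2F^{H+1-i}$. Here $F\ge1$ is chosen so that $W_0\,\psi(2W_0/F)\le\eta_H/2$, which allows $F=(2HK/\varepsilon)^{O(1)}$. All pairs not joined by a constructed edge get similarity $1$. Such *unit edges* have total weight at most $n^2$.

The gate gadgets and the unit edges together weigh at most $\Xi=2nW_0s_1$. Give the wire edges a weight $w_\infty\ge1$ with $n\,\psi(\Xi/w_\infty)\le\eta_H/2$, and multiply the source gadgets by $w_\infty$. Taking the least such $w_\infty$ gives the stated bound on $\omega$.

An unlabeled point is a pair consisting of a position and a tag. The tag holds the at most three data bits, or the one address value, that determine the point's weights to $v_0^*$ and $v_1^*$. Weights between unlabeled points depend only on their positions. So one similarity measure serves all inputs, with $\chi=O(nK)$.

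*Errors.* Apply Lemma C.1 to an address wire together with its source, with $\partial=\{v_0^*,v_1^*\}$ and $\xi=\Xi$. The extension $g$ equals the address value along the whole wire. Summing the lemma's bound along a path to $\partial$ shows that $f$ is within $\eta_H$ of that value at every node of the wire.

Next apply Lemma C.1 to a gadget of height $i$ together with its wire, with $\partial$ its inputs. The only other edges that touch $I$ are unit edges and edges of the parent gadget. Their weight is at most $W_0s_{i+1}+n^2\le2W_0s_i/F$, and also at most $\Xi$. A simple path from the end of the wire to $\partial$ has at most $n$ wire edges and at most $W_0$ gadget edges. Hence $|f-g|\le\eta_H$ at the end of the wire. The value of $f$ there is thus within $2\eta_i$ of the gate applied to the values of $f$ at its inputs.

All gates are $1$-Lipschitz in the maximum norm, and heights strictly increase toward the root. Therefore $|f(x_n)-\Phi|\le\eta_H+2\sum_i\eta_i<\varepsilon$. ∎

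### C.4. Proof of Theorem 6.1

We reduce from the Index problem. One party holds $N$ bits and sends a single message to another party, who holds an index and must recover that bit with probability $2/3$. The message must have $\Omega(N)$ bits (Kremer et al., 1999).

In our reduction, the first party runs the streaming algorithm on the data-dependent prefix from Lemma C.2 and sends its memory. The second party supplies the remaining points.

**(a)** Take $K=1$ and $N=2^h$, with address variables $q_j$ and $\bar q_j=1-q_j$ for $j\le h$. Use the binary multiplexer whose level $j$ combines two subformulas as
$$\max\{\min(\bar q_j,\Phi_0),\ \min(q_j,\Phi_1)\}.$$
Its value is the addressed bit. Its height is $2h$, and its width in post-order is $O(h)$. So Lemma C.2 applies with some $h=\Theta(\tau)$.

Level $j$ has $3\cdot2^{h-j}$ gates, each of height at most $2j$. For fixed $\varepsilon$,
$$N\le n=O\Big(h+\sum_{j}2^{h-j}\log^3(4j/\varepsilon)\Big)=O(N),$$
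and $\log\omega=O(h\log h)$. The label $f(x_n)$ is within $\varepsilon$ of the addressed bit, so the algorithm needs $\Omega(N)=\Omega(n)$ bits.

**(b)** Take $K=\lfloor1/(16\varepsilon)\rfloor$, and index the data bits $d_a$ by $a\in Y^h$. The address is $q\in Y^h$, again supplied together with $\bar q_j=1-q_j$. For $a\in Y$, a constant number of gates computes
$$\pi_j(a)=\min\Big\{\frac{q_j+(1-a)}2,\ \frac{\bar q_j+a}2\Big\}=\frac{1-|q_j-a|}2 .$$
Let
$$\Phi=\max_{a_h}\min\Big\{\pi_h(a_h),\ \max_{a_{h-1}}\min\big\{\pi_{h-1}(a_{h-1}),\ \dots\ \max_{a_1}\min\{\pi_1(a_1),d_a\}\dots\big\}\Big\}.$$
Then $\Phi=1/2$ if $d_q=1$, and $\Phi\le1/2-1/(2K)$ if $d_q=0$.

Compute each maximum from left to right, as a chain of binary maxima. The formula has $O((K+1)^h)$ gates, height $O(Kh)$ and width $O(h)$. Since $\log_2(1/\varepsilon)\le\tau^{1/4}$, Lemma C.2 applies with some $h=\Theta(\tau)$, and it gives $\log(n\omega\chi)\le(\tau/\varepsilon)^{O(1)}$.

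The algorithm's output is within $2\varepsilon\le1/(8K)$ of $\Phi$, so it determines $d_q$. The memory is therefore $\Omega((K+1)^h)=(1/\varepsilon)^{\Omega(\tau)}$ bits. ∎

### C.5. Proof of Remark 6.3

Give each position its residue modulo $2\tau+1$. Use one coordinate for each set of one or two residues, and two further coordinates $e_0,e_1$. Let $r^2=(\tau+1)\ln\omega$, and map $v_b^*$ to $re_b$. Map an unlabeled point $u$ with residue $i$ to the vector whose only nonzero entries are:

- $(\ln w_{u,v_b^*})/(2r)$ in coordinate $e_b$, for $b=0,1$;
- $\sqrt{(\ln w_{uv})/2}$ in coordinate $\{i,i'\}$, for each unlabeled neighbor $v$ with residue $i'$;
- an entry in coordinate $\{i\}$ that makes the norm equal to $r$.

This is well defined. A point and its unlabeled neighbors have distinct residues, and the first two kinds of entries have squared sum at most $r^2$.

The images of adjacent points $u,v$ have inner product $(\ln w_{uv})/2$. Their Gaussian similarity is therefore $e^{-2r^2}w_{uv}$, and a common scaling of the weights does not change the $p$-harmonic solution. All similarities in the new domain lie in $[e^{-4r^2},1]$, so the logarithm of their range is $O(\tau\log\omega)$. ∎
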